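\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of local exact controllability to the ground state solution for parabolic equations with bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an accretive self-adjoint operator with compact resolvent on a Hilbert space, and let $B$ be a bounded operator. Alabau-Boussouira, Cannarsa and Urbani proved that
\[
u'(t)+Au(t)+p(t)Bu(t)=0
\]
is locally exactly controllable to the ground state solution, in any positive time, by a scalar control $p$. They assume a uniform gap between the square roots of the eigenvalues of $A$, and a polynomial lower bound on the Fourier coefficients of $B\varphi_1$, where $\varphi_1$ is the ground state.

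We give a short, self-contained proof of this theorem, including the estimate of the control. It consists of Lagrange's interpolation formula and one induction. Neither an infinite biorthogonal family nor the null controllability of the linearized equation is needed.
\end{abstract}

\section{Introduction}

Let $X$ be a real separable Hilbert space. We are concerned with the problem
\begin{equation}\label{u}
\begin{cases}
u'(t)+Au(t)+p(t)Bu(t)=0, & t>0,\\
u(0)=u_0,
\end{cases}
\end{equation}
in which the control $p$ is a real function of time, $B$ is a bounded linear operator on $X$, and
\begin{equation}\label{hypA}
A:D(A)\subset X\to X\ \text{ is self-adjoint, accretive, and has compact resolvent.}
\end{equation}
Let $\{\varphi_k\}_{k\ge1}$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$. For $p\equiv0$ and $u_0=\varphi_1$ one obtains the \emph{ground state solution} $\psi_1(t)=e^{-\lambda_1t}\varphi_1$.

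Alabau-Boussouira, Cannarsa and Urbani \cite[Theorem 1.1]{ACU} gave conditions under which every state near $\varphi_1$ can be driven exactly onto $\psi_1$. Our purpose is to give a simpler proof of their theorem. We state it with an explicit form of the radius and with an additional $L^\infty$ bound, both of which come out of the argument.

\begin{thm}\label{main}
Assume \eqref{hypA}, let $B$ be bounded, and suppose that, for some $\alpha,b,q>0$,
\begin{gather}
\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge\alpha\qquad\forall\,k\ge1,\label{gap}\\
\langle B\varphi_1,\varphi_1\rangle\ne0,\qquad
\lambda_k^q\,|\langle B\varphi_1,\varphi_k\rangle|\ge b\qquad\forall\,k>1.\label{hypB}
\end{gather}
Then there is a constant $C>0$ with the following property. Given $T>0$, put
\[
T_f:=\min\Big\{T,\ \frac{\pi^2}{6},\ \frac{\pi^2}{6\alpha^2}\Big\},\qquad R_T:=e^{-6C/T_f}.
\]
Whenever $\|u_0-\varphi_1\|\le R_T$, there is a control $p\in L^\infty(0,T)$ such that the solution of \eqref{u} satisfies $u(T)=\psi_1(T)$. Moreover, with $C_K:=3C/\pi^2$,
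\begin{equation}\label{cost}
\|p\|_{L^\infty(0,T)}\le e^{C/T_f}\|u_0-\varphi_1\|,\qquad
\|p\|_{L^2(0,T)}\le\frac{e^{-\pi^2C_K/T_f}}{e^{2\pi^2C_K/(3T_f)}-1}.
\end{equation}
\end{thm}

The idea is to control only finitely many modes at a time, and to do so directly in the nonlinear problem. There are $O(\omega)$ modes with $\lambda_k-\lambda_1\le\omega^2$. In the linearized equation they are cancelled, in time $O(1/\omega)$ and at cost $e^{O(\omega)}$, by a step function whose values are the coefficients of an interpolation polynomial. A pause of length $O(1/\omega)$ damps the other modes, and the error due to linearization is quadratic. With $\omega$ proportional to $\log(1/\varepsilon)$, a small distance $\varepsilon$ from the target is thus reduced to $\varepsilon^{3/2}$ in time $O(1/\log(1/\varepsilon))$. When the step is repeated, these times form a convergent geometric series.

The two large-time results \cite[Theorems 1.2 and 1.3]{ACU} are consequences of the local one. We record them as well, with the deduction used in that paper.

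\begin{thm}\label{global}
Under the assumptions of Theorem \ref{main} there is $r_1>0$ such that, for each $R>0$, the following holds for some $T_R>0$. Write $u_0=\gamma\varphi_1+\zeta$ with $\zeta\perp\varphi_1$.
\begin{enumerate}
\item[(i)] If $|\gamma-1|<r_1$ and $\|\zeta\|\le R$, then $u(T_R)=\psi_1(T_R)$ for some bounded control.
\item[(ii)] If $\|\zeta\|\le R|\gamma|$, then $u(T_R)=\gamma\psi_1(T_R)$ for some bounded control.
\end{enumerate}
\end{thm}

Let us now compare this proof with earlier ones. By the work of Ball, Marsden and Slemrod \cite{BMS}, the attainable set of \eqref{u} has dense complement in infinite dimension, which is why one aims at a trajectory. The proof in \cite{ACU} first solves the null controllability problem for the linearized equation by the moment method of Fattorini and Russell \cite{FR}. For this it relies on the small-time bounds for biorthogonal families of Cannarsa, Martinez and Vancostenoble \cite{CMV}. It then estimates a series to obtain a cost $e^{C/T}$, and concludes by a quadratic iteration. The same scheme is extended to other eigensolutions in \cite{ACU2}. For a scalar-input heat equation, Beauchard and Marbach \cite{BM} pass from the linear to the nonlinear problem by the source term method of Liu, Takahashi and Tucsnak \cite{LTT}.

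The closest work, and the simplest treatment we know of, is in the lecture notes of Marbach \cite{Mar}. Section 3.3 there derives local nonlinear controllability from the null control cost of the linearized equation by a time iteration, and applies this to a bilinear heat equation. Section 1.3 estimates the finite moment problem for $\lambda_k=k^2$ by means of a Gram matrix, Gautschi's bound \cite{Gau} for inverse Vandermonde matrices, and a comparison with singular integrals. Section 2 turns such estimates into linear null controllability by another time iteration. Chaining these tools leads to two nested infinite iterations.

Here there is only one iteration, and the linear null controllability problem is never solved. For this reason we need the finite moment problem only on a time interval tied to the frequency. Lemma \ref{moment} uses the same Vandermonde structure as \cite{Mar} and the same coefficient bound as \cite{Gau}. On this time scale, however, all the nodes lie in $[1,e]$, and the estimate reduces to $r^m/m!\le e^r$ for every spectrum satisfying \eqref{gap}.

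The other ideas also have precedents. Cancelling $N$ modes in $N$ sampling steps is the classical deadbeat control. Alternating low-frequency control with free decay is due to Lebeau and Robbiano \cite{LR}; see Miller \cite{Mil} for geometric time steps leading to the cost $e^{C/T}$. The use of the quadratic error on shrinking intervals comes from \cite{ACU}. Xiang \cite{Xia} runs a frequency iteration directly on a nonlinear equation, the Navier--Stokes system, with distributed feedback laws. Our contribution is to combine these ideas into an elementary proof for \eqref{u}.

Section \ref{prelim} fixes the notation and solves the finite moment problem. Theorems \ref{main} and \ref{global} are proved in Sections \ref{proofmain} and \ref{proofglobal}, and Section \ref{appl} gives two examples.

\section{Preliminaries}\label{prelim}

Solutions are understood in the mild sense. For $u_0\in X$ and $p\in L^1(0,T)$, problem \eqref{u} has a unique such solution in $C([0,T];X)$. Indeed, Duhamel's formula defines a contraction on each interval on which $\|B\|\int|p|\le1/2$, and finitely many such intervals cover $[0,T]$.

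Set
\[
A_1:=A-\lambda_1I,\qquad \mu_k:=\lambda_k-\lambda_1,\qquad b_k:=\langle B\varphi_1,\varphi_k\rangle .
\]
Then $\|e^{-tA_1}\|\le1$ and $e^{-tA_1}\varphi_1=\varphi_1$. In terms of $v(t):=e^{\lambda_1t}u(t)-\varphi_1$ and $v_0:=u_0-\varphi_1$, problem \eqref{u} reads
\begin{equation}\label{v}
v(t)=e^{-tA_1}v_0-\int_0^tp(s)\,e^{-(t-s)A_1}B\big(\varphi_1+v(s)\big)\,ds,
\end{equation}
and the goal is $v(T)=0$. This control system is invariant under translations of time.

Assumptions \eqref{gap} and \eqref{hypB} enter only through two consequences. The first is
\begin{equation}\label{sep}
|\mu_k-\mu_j|\ge\alpha^2(k-j)^2\qquad\forall\,j,k\ge1,
\end{equation}
which holds because $|\lambda_k-\lambda_j|\ge(\sqrt{\lambda_k}-\sqrt{\lambda_j})^2$. The second is that, for some $\beta>0$,
\begin{equation}\label{low}
|b_k|\ge e^{-\beta\omega}\qquad\text{whenever }\omega\ge1\text{ and }\mu_k\le\omega^2.
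\end{equation}
Indeed, for such $k$ we have $1/|b_k|\le\max\{1/|b_1|,\ (\lambda_1+\omega^2)^q/b\}$, which grows polynomially in $\omega$.

From now on, $a:=1+1/\alpha$.

\begin{lem}\label{moment}
Assume \eqref{sep}. Let $\omega\ge1$, and let $N$ be the number of indices $k$ with $\mu_k\le\omega^2$. Then $N\le a\omega$. For all real $d_1,\dots,d_N$ there is a step function $p$, vanishing outside $[0,a/\omega]$, such that
\[
\int_0^{a/\omega}e^{\mu_kt}p(t)\,dt=d_k\quad(1\le k\le N),\qquad
\|p\|_{L^\infty}\le\omega^2e^{8\omega/\alpha}\sum_{k=1}^N|d_k|.
\]
\end{lem}

\begin{proof}
Since $\mu_1=0$, \eqref{sep} gives $\alpha^2(N-1)^2\le\mu_N\le\omega^2$, so $N\le a\omega$. For $1\le k\le N$ put
\[
h:=\omega^{-2},\qquad x_k:=e^{\mu_kh}\in[1,e],\qquad h_k:=\int_0^he^{\mu_kt}\,dt\ge h,
\]
and consider the Lagrange polynomial
\[
P(x)=\sum_{m=0}^{N-1}c_mx^m:=\sum_{k=1}^N\frac{d_k}{h_k}\,\ell_k(x),\qquad
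\ell_k(x):=\prod_{j\le N,\ j\ne k}\frac{x-x_j}{x_k-x_j}.
\]
Let $p=c_m$ on $[mh,(m+1)h)$ for $0\le m<N$, and $p=0$ elsewhere. As $Nh\le a/\omega$,
\[
\int_0^{a/\omega}e^{\mu_kt}p(t)\,dt=\sum_{m=0}^{N-1}c_m\,x_k^m\,h_k=h_kP(x_k)=d_k .
\]
To bound the $c_m$, note that $1+x_j\le4$ and $|x_k-x_j|\ge h|\mu_k-\mu_j|\ge\alpha^2(k-j)^2/\omega^2$. Hence, with $r:=2\omega/\alpha$, each coefficient of $\ell_k$ has modulus at most
\[
\prod_{j\le N,\ j\ne k}\frac{1+x_j}{|x_k-x_j|}
\le\prod_{j\le N,\ j\ne k}\frac{r^2}{(k-j)^2}
=\left(\frac{r^{k-1}}{(k-1)!}\cdot\frac{r^{N-k}}{(N-k)!}\right)^2\le e^{4r}=e^{8\omega/\alpha}.
\]
Since $1/h_k\le\omega^2$, the estimate of $p$ follows.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofmain}

Define
\[
\Gamma:=3+\beta+\frac8\alpha+\log\big(a+a^2\|B\|\big),\qquad L:=a+5\Gamma,\qquad C:=6L\Gamma .
\]
The following proposition is the step to be iterated.

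\begin{prop}\label{step}
Assume \eqref{hypA}, \eqref{sep} and \eqref{low}. Let $\omega\ge1$ and $\|v_0\|\le e^{-6\Gamma\omega}$. Then there is a step function $p$ on $[0,L/\omega]$ such that $p$ and the solution of \eqref{v} satisfy
\[
\|p\|_{L^\infty}\le e^{\Gamma\omega}\|v_0\|,\qquad \|v(L/\omega)\|\le e^{-3\Gamma\omega}\|v_0\|.
\]
\end{prop}

\begin{proof}
Take $p$ from Lemma \ref{moment} with $d_k=\langle v_0,\varphi_k\rangle/b_k$. By \eqref{low} and $N\le a\omega$,
\[
\|p\|_{L^\infty}\le a\omega^3e^{(\beta+8/\alpha)\omega}\|v_0\|,\qquad \|p\|_{L^1}\le a\|p\|_{L^\infty}.
\]
Since $\omega^3\le e^{3\omega}$, the choice of $\Gamma$ gives the required bound on $p$, and also
\begin{equation}\label{eta}
\eta:=\|v_0\|+\|B\|\,\|p\|_{L^1}\le e^{\Gamma\omega}\|v_0\|\le e^{-5\Gamma\omega}\le\frac12 .
\end{equation}

The linear part of \eqref{v},
\[
\bar v(t):=e^{-tA_1}v_0-\int_0^tp(s)\,e^{-(t-s)A_1}B\varphi_1\,ds,
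\]
satisfies $\|\bar v(t)\|\le\eta$ for all $t\ge0$, and
\[
\langle\bar v(a/\omega),\varphi_k\rangle=e^{-\mu_ka/\omega}\big(\langle v_0,\varphi_k\rangle-b_kd_k\big)=0\qquad(1\le k\le N).
\]
Thus $\bar v(a/\omega)$ contains only modes with $\mu_k>\omega^2$. The control vanishes during the remaining time $5\Gamma/\omega$, so
\[
\|\bar v(L/\omega)\|\le e^{-5\Gamma\omega}\eta .
\]

Let $M$ be the maximum of $\|v\|$ on $[0,L/\omega]$. On this interval \eqref{v} gives
\[
\|v(t)-\bar v(t)\|\le\|B\|\,\|p\|_{L^1}M\le\eta M .
\]
Hence $M\le\eta+M/2$, that is, $M\le2\eta$. Using \eqref{eta} and $e^{\Gamma\omega}\ge3$, we obtain
\[
\|v(L/\omega)\|\le e^{-5\Gamma\omega}\eta+2\eta^2\le3e^{-5\Gamma\omega}\eta\le3e^{-4\Gamma\omega}\|v_0\|\le e^{-3\Gamma\omega}\|v_0\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $n\ge0$ set
\[
\omega_n:=\frac{6L}{T_f}\Big(\frac32\Big)^n\ge1,\qquad t_0:=0,\qquad t_{n+1}:=t_n+\frac{L}{\omega_n}.
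\]
Then $\Gamma\omega_0=C/T_f$, and $t_n$ increases to $3L/\omega_0=T_f/2$. We define $p$ successively on the intervals $[t_n,t_{n+1})$ in such a way that
\begin{equation}\label{ind}
\|v(t_n)\|\le e^{-6\Gamma\omega_n}\qquad\forall\,n\ge0.
\end{equation}
For $n=0$ this is the assumption $\|v_0\|\le R_T$. If it holds for $n$, apply Proposition \ref{step} from time $t_n$ with $\omega=\omega_n$. This defines $p$ on $[t_n,t_{n+1})$, with
\begin{equation}\label{two}
\|p\|_{L^\infty(t_n,t_{n+1})}\le e^{\Gamma\omega_n}\|v(t_n)\|,\qquad
\|v(t_{n+1})\|\le e^{-3\Gamma\omega_n}\|v(t_n)\|.
\end{equation}
In particular $\|v(t_{n+1})\|\le e^{-9\Gamma\omega_n}=e^{-6\Gamma\omega_{n+1}}$, which completes the induction. Finally, set $p=0$ on $[T_f/2,T]$.

By the second inequality in \eqref{two}, the sequence $e^{\Gamma\omega_n}\|v(t_n)\|$ is nonincreasing. The first one then gives $\|p\|_{L^\infty(0,T)}\le e^{C/T_f}\|v_0\|$. So \eqref{v} has a continuous solution on all of $[0,T]$, which by uniqueness agrees on $[0,T_f/2)$ with the one just constructed. By \eqref{ind}, $v(T_f/2)=\lim_n v(t_n)=0$. Since $p$ vanishes afterwards, $v(T)=0$, that is, $u(T)=\psi_1(T)$.

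It remains to check the second bound in \eqref{cost}. As $p$ is supported in an interval of length $T_f/2<1$,
\[
\|p\|_{L^2(0,T)}\le e^{C/T_f}R_T=e^{-5C/T_f}\le\frac{e^{-3C/T_f}}{e^{2C/T_f}-1}
=\frac{e^{-\pi^2C_K/T_f}}{e^{2\pi^2C_K/(3T_f)}-1}.\qedhere
\]
\end{proof}

\begin{rem}
The statement in \cite{ACU} does not specify the radius. The proof there takes $R_T=e^{-\pi^2C_K/T_f}$ and obtains the fraction in \eqref{cost} as a bound for $\|p\|_{L^2}^2$. This version also holds here, with $C_K=6C/\pi^2$, because
\[
\|p\|_{L^2(0,T)}^2\le e^{-10C/T_f}\le \frac{e^{-6C/T_f}}{e^{4C/T_f}-1}.
\]
\end{rem}

\begin{rem}\label{weaker}
The proof shows that Theorem \ref{main} remains true when \eqref{gap} and \eqref{hypB} are replaced by the weaker conditions \eqref{sep} and \eqref{low}. It also applies unchanged to a complex Hilbert space, provided that complex-valued controls are allowed.
\end{rem}

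\section{Proof of Theorem \ref{global}}\label{proofglobal}

Let $R_1$ be the radius given by Theorem \ref{main} for $T=1$, and let $r_1:=R_1/2$. Since $\mu_2>0$, we can choose $s_R\ge0$ with $e^{-\mu_2s_R}R\le r_1$. Set $T_R:=s_R+1$.

In case (i), take $p=0$ on $[0,s_R]$. Then
\[
\|v(s_R)\|=\|(\gamma-1)\varphi_1+e^{-s_RA_1}\zeta\|\le r_1+e^{-\mu_2s_R}R\le R_1,
\]
and Theorem \ref{main} brings $v$ to zero in one more unit of time.

In case (ii), if $\gamma=0$ then $u_0=0$ and $p=0$ works. Otherwise, apply (i) to $u_0/\gamma$. For fixed $p$ problem \eqref{u} is linear, so the same control takes $u_0$ to $\gamma\psi_1(T_R)$. \qed

\section{Applications}\label{appl}

Since the hypotheses of Theorem \ref{main} are those of \cite{ACU}, it covers the same applications. As an illustration, consider in $X=L^2(0,1)$ the Neumann problem
\begin{equation}\label{heat}
\begin{cases}
u_t-u_{xx}+p(t)V(x)u=0, & x\in(0,1),\ t>0,\\
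u_x(t,0)=u_x(t,1)=0, & t>0.
\end{cases}
\end{equation}
Here $B$ is multiplication by $V$, $\lambda_k=(k-1)^2\pi^2$, $\varphi_1=1$, and $\varphi_k(x)=\sqrt2\cos((k-1)\pi x)$ for $k>1$. Thus \eqref{gap} holds with $\alpha=\pi$.

\subsection{A polynomial potential}
For $V(x)=x^2$, an example from \cite{ACU}, one finds $b_1=1/3$ and $|b_k|=2\sqrt2/\lambda_k$ for $k>1$. Hence \eqref{hypB} holds with $q=1$. For every $T>0$, all initial states within distance $R_T$ of the constant $1$ can therefore be driven to it in time $T$ by a bounded control.

\subsection{A potential with exponentially small coefficients}
For
\[
V(x)=\frac{3}{5-4\cos\pi x}=1+2\sum_{n\ge1}2^{-n}\cos(n\pi x)
\]
one has $b_1=1$ and $b_k=\sqrt2\cdot2^{1-k}$ for $k>1$. Condition \eqref{hypB} fails, but \eqref{low} holds with $\beta=1$. By Remark \ref{weaker}, problem \eqref{heat} is again locally exactly controllable to the constant $1$ in any positive time.

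\end{document}
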